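# The Maximal Tractable Finite-Valued Core Languages on Every Finite Domain

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the finite-valued constraint satisfaction problem, one minimizes a sum of rational-valued functions drawn from a fixed language. Huber, Krokhin, and Powell listed the tractable cases for core languages on three elements and showed that no case is superfluous. Thapper and Živný then proved a dichotomy for all finite domains, but without such a list. Assuming PTIME ≠ NP, we determine the maximal tractable core languages on every finite domain. Each is given by a partial order, on which the functions must have decreasing differences, and by at most one linear condition on their one-variable restrictions for each incomparable pair. We characterize the systems that occur and prove that, up to reversing the order, they correspond bijectively to the maximal languages. On four elements there are exactly six families, up to renaming. We also show that, for languages containing a unary function uniquely minimized at each domain element, tractability depends only on the unary and binary functions obtained by fixing variables.

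**Key words.** valued constraint satisfaction, maximal tractable language, submodularity, partial order, linear programming

**AMS subject classifications.** 68Q25, 68Q17, 90C27

## 1. Introduction

How large can a class of discrete functions be if sums of its members are to be minimized efficiently? The valued constraint satisfaction problem (VCSP) makes this question precise. One fixes a finite domain $D$ and a set $\Gamma$ of functions $D^n\to\mathbb Q$, called a language, and asks for the minimum of a given sum of functions from $\Gamma$. It is standard to consider only cores, the languages for which no domain element can be discarded. All costs in this paper are finite, and statements about tractability assume PTIME ≠ NP.

On two elements, the submodular functions form the only maximal tractable core [3]. On three elements, the main theorem of Huber, Krokhin, and Powell [6] says that a core is tractable exactly when it is submodular on a chain or skew bisubmodular. They also show that these conditions are not redundant, and they ask for a similarly specific description on larger domains.

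**Related work.** Thapper and Živný [15] proved that a finite-valued language on any finite domain is tractable if and only if it has a binary symmetric fractional polymorphism. This locates the boundary of tractability but does not identify the maximal languages, because different fractional polymorphisms can define equal or nested classes. For example, the $L^\natural$-convex functions lie inside the functions submodular on a chain.

Explicit classifications are known for languages containing all unary functions [10] and for $\{0,1\}$-valued languages on four elements [7]. Large tractable classes have been built from trees [8] and from oriented modular graphs [4, 5]. Several individual classes are known to be definable by conditions on one or two variables at a time [1, 6, 7, 16, 17]. To our knowledge, the maximal tractable finite-valued cores have not been determined on any domain with more than three elements.

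**Contributions.** We extend the classification of [6], including its irredundancy, to every finite domain (Theorem 3). The maximal tractable cores correspond to objects that we call *frames*. A frame is a partial order together with a few linear inequalities, subject to three conditions that are linear feasibility questions in $\mathbb R^D$. Two frames define nested classes only if they coincide up to reversal of the order.

The proof gives a tractability criterion that uses neither fractional polymorphisms nor auxiliary variables (Theorem 4). Once the standard unary functions have been added to a core, it suffices to inspect the unary and binary functions obtained by fixing variables. We also list all frames on four elements (Theorem 5).

The dichotomy between linear programming and NP-hardness is due to [15]. Our arguments do not use it, and they yield another proof of it.

## 2. Preliminaries

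### 2.1. Valued constraints

Fix a finite set $D$ with $|D|\ge2$. A *language* $\Gamma$ is a possibly infinite set of functions $D^n\to\mathbb Q$, with $n\geq 1$ arbitrary. An instance of VCSP($\Gamma$) is a sum $\sum_i w_if_i(\mathbf x_i)$ to be minimized. Here $w_i\in\mathbb Q_{>0}$, each $f_i\in\Gamma$ is given by its table, and $\mathbf x_i$ is a tuple of variables, possibly with repetitions.

A language is *tractable* if each of its finite subsets gives a polynomial-time problem, and *NP-hard* if some finite subset gives an NP-hard problem. A tractable language is *maximal* if no tractable language on $D$ properly contains it.

A language is a *core* if every $a\in D$ is used by all optimal solutions of some instance. We call it *pointed* if it contains, for every $a\in D$, a unary function $u_a$ with $\operatorname{argmin}u_a=\{a\}$. Pointed languages are cores, and so are supersets of cores.

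### 2.2. Expressive power

Let $\langle\Gamma\rangle$ consist of the functions obtained from instances of VCSP($\Gamma$) by minimizing over some of the variables. Let $\Gamma_c$ be the closure of $\Gamma$ under fixing variables to values. We use the following hardness condition from [6].

**(MC)** For some distinct $a,b\in D$, there are $u,h\in\langle\Gamma\rangle$ with $\operatorname{argmin}u=\{a,b\}$ and $h(a,b)=h(b,a)<h(a,a)=h(b,b)$.

**Theorem 1** (see [3] and [6, Lemma 1 and Proposition 1]). *Let $\Gamma$ be a core. Then $\langle\Gamma_c\rangle$ is pointed. If $\Gamma_c$ satisfies* (MC), *then $\Gamma$ is NP-hard.*

### 2.3. Frames

A *unary section* of a function is obtained by fixing all variables but one. A *binary section* is obtained by fixing all but two, taken in either order. For a binary function $g$ and ordered pairs $e=(a,b)$ and $e'=(a',b')$, put
$$\Delta_g(e,e')=g(a,b')+g(b,a')-g(a,a')-g(b,b').$$
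Write $\bar e=(b,a)$. Reversing either pair changes the sign of $\Delta_g$, and transposing $g$ interchanges the two pairs.

**Definition 1.** Let $P=(D,\le)$ be a partial order. A function has *decreasing differences* on $P$ if $\Delta_g((a,b),(a',b'))\ge0$ for all its binary sections $g$ and all $a\le b$, $a'\le b'$.

Equivalently, $g(b,\cdot)-g(a,\cdot)$ is nonincreasing whenever $a\le b$. By telescoping, it suffices to check pairs from any relation that generates the order. On a product of finite chains, decreasing differences are equivalent to submodularity, and the minimizers of such a function form a sublattice [16].

We view unary functions as vectors in $\mathbb R^D$ and write $\delta_a$ for the unit vectors.

**Definition 2.** An *exchange* of $P$ at an incomparable pair $\{a,b\}$ is a real vector
$$\rho=\alpha\delta_a+(1-\alpha)\delta_b-\nu,$$
where $0<\alpha<1$ and $\nu$ is a probability distribution supported on a chain of elements comparable to both $a$ and $b$.

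For a finite set $R$ of exchanges, $\mathcal C(P,R)$ is the language of all rational-valued functions that have decreasing differences on $P$ and whose unary sections $u$ satisfy $\rho\cdot u\ge0$ for all $\rho\in R$.

Thus an exchange imposes the inequality
$$\alpha u(a)+(1-\alpha)u(b)\ \ge\ \sum_c\nu(c)u(c).$$
Since $a$ and $b$ are incomparable, each $c\in\operatorname{supp}\nu$ lies below both or above both.

Let $R$ be a finite set of vectors, each with coordinate sum zero. We say that $R$ *blocks* a set $S\subseteq D$ if some combination of its members, with nonnegative coefficients that are not all zero, is nonpositive outside $S$.

**Definition 3.** A *frame* is a pair $(P,R)$, where $R$ is a finite set of exchanges of $P$, such that:

- **(F1)** $R$ blocks every incomparable pair;
- **(F2)** $R$ blocks no singleton and no covering pair of $P$;
- **(F3)** for each $\rho\in R$, the set $R\setminus\{\rho\}$ does not block $\operatorname{supp}\rho$.

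By (F3), a frame has at most one exchange at each pair. Replacing $P$ by the reverse order $P^{\mathrm{op}}$ gives a frame with the same class $\mathcal C(P,R)$.

*Example 1.* Suppose that no element has a positive coefficient in one member of $R$ and a negative coefficient in another. Then $R$ blocks $S$ exactly when $S$ contains the pair of some member of $R$. Hence $(P,R)$ is a frame if and only if $R$ has exactly one exchange at each incomparable pair. In particular, every order with a least element $0$ carries frames: take $\nu=\delta_0$ and any $\alpha\in(0,1)$ at each pair.

*Example 2.* A chain with $R=\emptyset$ gives submodularity on that chain. The order $-1>0<1$ with the inequality $\alpha u(1)+(1-\alpha)u(-1)\ge u(0)$ gives skew bisubmodularity, by [6, Proposition 2].

Blocking has a dual description. For a nonempty set $S\subseteq D$, put
$$B_S=\{u\in\mathbb R^D: S\subseteq\operatorname{argmin}u\}.$$
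This cone is generated by the constants and the vectors $\delta_c$ with $c\notin S$. Therefore
$$\sigma\cdot u\le0\text{ for all }u\in B_S\iff \sum_c\sigma(c)=0\ \text{ and }\ \sigma\le0\text{ outside }S.\tag{1}$$
Also put $W(R)=\{u\in\mathbb R^D:\rho\cdot u>0\text{ for all }\rho\in R\}$.

**Lemma 1.** *Let $R$ be a finite set of zero-sum vectors. A nonempty set $S$ is not blocked by $R$ if and only if $S=\operatorname{argmin}u$ for some $u\in W(R)$.*

*Proof.* Normalize $u$ to vanish on $S$. We then seek a solution of the strict system $\rho\cdot u>0$ for $\rho\in R$ and $u(c)>0$ for $c\notin S$. By Gordan's theorem, there is no solution exactly when some nonzero $(\lambda,\kappa)\ge0$ satisfies $\sum_\rho\lambda_\rho\rho(c)+\kappa_c=0$ for all $c\notin S$. Here $\lambda$ cannot be zero, so this says that $R$ blocks $S$. ∎

Call an open convex cone $W\subseteq\mathbb R^D$ *admissible for $P$* if the argmin of every member is a chain and every singleton is the argmin of some member. Supersets of blocked sets are blocked, so Lemma 1 shows that $W=W(R)$ is admissible whenever $(P,R)$ is a frame. In that case $W$ contains rational points, its closure is $\overline W=\{u:\rho\cdot u\ge0\text{ for all }\rho\in R\}$, and $\overline W+W\subseteq W$.

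### 2.4. Algorithms

Let $V_i$ be the set of variables in the $i$th term of an instance. The *basic LP relaxation* chooses a distribution $\mu_x$ on $D$ for each variable $x$, and a distribution $\lambda_i$ on $D^{V_i}$ with marginals $\mu_x$ for each $i$. It minimizes $\sum_iw_i\,\mathbb E_{\lambda_i}f_i$. It *solves* VCSP($\Gamma$) if its value always equals the optimum.

We record the general dichotomy for comparison only. A *binary symmetric fractional polymorphism* of $\Gamma$ is a distribution on commutative operations $F:D^2\to D$ such that $2\,\mathbb E f(F(\mathbf x,\mathbf y))\le f(\mathbf x)+f(\mathbf y)$ for all $f\in\Gamma$ and all $\mathbf x,\mathbf y$.

**Theorem 2** (see [9, 15]). *If a core $\Gamma$ has a binary symmetric fractional polymorphism, then the basic LP relaxation solves* VCSP($\Gamma$). *Otherwise $\Gamma_c$ satisfies* (MC).

## 3. Results

### 3.1. Closure properties

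In this subsection, $(P,R)$ is a frame, $W=W(R)$, and $\mathcal C=\mathcal C(P,R)$. The main point is that $\mathcal C$ is closed under minimization, although $P$ need not have meets or joins. We begin with a monotonicity statement in the spirit of Topkis [16]; see [2] for other such statements beyond lattices.

For $u\in W$, let $m(u)$ be the least element of the chain $\operatorname{argmin}u$.

**Lemma 2.** *If $u,v\in W$ and $u-v$ is nondecreasing on $P$, then $m(u)\le m(v)$.*

*Proof.* Add to both functions the same small positive multiple of an injective increasing function on $P$. They stay in $W$, become injective, and have the original $m(u)$ and $m(v)$ as their unique minimizers.

The affine functions $t\mapsto(1-t)u(c)+tv(c)$, for $c\in D$, are now pairwise distinct. So $(1-t)u+tv$ has a unique minimizer for all but finitely many $t\in[0,1]$.

Suppose that the minimizer changes from $c$ to $c'$ as $t$ increases. At the point of change both minimize a member of $W$, so they are comparable. The affine function of $c'$ has the smaller slope, so $(u-v)(c')>(u-v)(c)$. Hence $c<c'$. Following these changes from $t=0$ to $t=1$ proves the lemma. ∎

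**Proposition 1.** *$\langle\mathcal C_c\rangle=\mathcal C$.*

*Proof.* The defining inequalities are clearly preserved by nonnegative rational combinations and by permuting, fixing, or adding dummy variables. Two operations remain.

*Identification of variables.* Let $h(x,\mathbf y)=f(x,x,\mathbf y)$ with $f\in\mathcal C$. Only sections involving $x$ need checking. For $a\le b$,
$$h(b,\mathbf y)-h(a,\mathbf y)=[f(b,b,\mathbf y)-f(a,b,\mathbf y)]+[f(a,b,\mathbf y)-f(a,a,\mathbf y)]$$
is nonincreasing in $\mathbf y$. So $h$ has decreasing differences.

For the exchanges we extend the computation in [6, Lemma 3]. Let $g=f(\cdot,\cdot,\mathbf y)$ and let $\alpha\delta_a+(1-\alpha)\delta_b-\nu\in R$. Then
$$\alpha g(a,a)+(1-\alpha)g(a,b)\ge\sum_c\nu(c)g(a,c),$$
$$\alpha g(a,b)+(1-\alpha)g(b,b)\ge\sum_c\nu(c)g(c,b).$$
Whether $c$ lies below both $a,b$ or above both, decreasing differences give $g(a,c)+g(c,b)\ge g(a,b)+g(c,c)$. Adding the two displayed inequalities and cancelling $g(a,b)$ therefore yields
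$$\alpha g(a,a)+(1-\alpha)g(b,b)\ge\sum_c\nu(c)g(c,c),$$
as required.

*Minimization.* Let $h(\mathbf x)=\min_zf(\mathbf x,z)$ with $f\in\mathcal C$. We may assume that $f(\mathbf x,\cdot)\in W$ for every $\mathbf x$. Indeed, we can add $\varepsilon\varphi(z)$ for a rational $\varphi\in W$ and let $\varepsilon\to0$, since the inequalities to be proved are closed conditions.

For tuples $\mathbf x,\mathbf y$ and $t\in[0,1]$, define
$$z_t(\mathbf x,\mathbf y)=m\big((1-t)f(\mathbf x,\cdot)+tf(\mathbf y,\cdot)\big).$$
If $\mathbf x\le\mathbf x'$ coordinatewise, then $f(\mathbf x,\cdot)-f(\mathbf x',\cdot)$ is nondecreasing. By Lemma 2, $z_t$ is therefore nondecreasing in both arguments.

The minimum of $(1-t)f(\mathbf x,\cdot)+tf(\mathbf y,\cdot)$ is a continuous piecewise linear function of $t$. Integrating its slope gives the envelope formula (cf. [12])
$$h(\mathbf y)-h(\mathbf x)=\int_0^1\big[f(\mathbf y,z_t(\mathbf x,\mathbf y))-f(\mathbf x,z_t(\mathbf x,\mathbf y))\big]\,dt.\tag{2}$$

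To check decreasing differences, we may assume that $h$ is binary. Let $a\le b$, and apply (2) to $(a,w)$ and $(b,w)$. The difference $f(b,w,z)-f(a,w,z)$ is nonincreasing in both $w$ and $z$, while $z_t((a,w),(b,w))$ is nondecreasing in $w$. Hence $h(b,w)-h(a,w)$ is nonincreasing in $w$.

To check an exchange $\rho=\alpha\delta_a+(1-\alpha)\delta_b-\nu\in R$, we may assume that $h$ is unary. Put
$$u(x)=\int_0^1f(x,z_t(a,b))\,dt.$$
This is a convex combination of unary sections of $f$, so $\rho\cdot u\ge0$. By (2),
$$h(b)-h(a)=u(b)-u(a).$$

Let $c\in\operatorname{supp}\nu$. If $c\le a,b$, then $z_t(c,b)\le z_t(a,b)$ and $f(b,\cdot)-f(c,\cdot)$ is nonincreasing. If $c\ge a,b$, then $z_t(c,b)\ge z_t(a,b)$ and $f(b,\cdot)-f(c,\cdot)$ is nondecreasing. In both cases, (2) gives
$$h(b)-h(c)\ge u(b)-u(c).$$
So $h-h(b)$ agrees with $u-u(b)$ where $\rho$ is positive, and is at most $u-u(b)$ where $\rho$ is negative. Since $\rho$ has sum zero, $\rho\cdot h\ge\rho\cdot u\ge0$. ∎

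**Lemma 3.** *Every $f\in\mathcal C$ has a minimizer that is fixed by all permutations of the variables that preserve $f$.*

*Proof.* Let $F=f+\varepsilon\sum_i\varphi(x_i)$, where $\varphi\in W$ and $\varepsilon>0$ are rational and $\varepsilon$ is so small that every minimizer of $F$ minimizes $f$.

By Proposition 1, minimizing $F$ over all variables except $x_i$ gives a member of $\overline W+\varepsilon\varphi\subseteq W$. So the $i$th projection of $\operatorname{argmin}F$ is a chain $K_i$. The function $F$ is submodular on $\prod_iK_i$, and hence has a least minimizer. Any permutation preserving $f$ preserves $F$ and the coordinatewise order, so it fixes this minimizer. ∎

**Proposition 2.** *The basic LP relaxation solves* VCSP($\mathcal C$), *and optimal assignments can be found in polynomial time.*

*Proof.* We use the symmetrization argument of [9, 11]. By Proposition 1, we may regard each $f_i$ as a member of $\mathcal C$ in the distinct variables $V_i$. Take an optimal LP solution whose entries have common denominator $N$.

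Let $T_x\subseteq D^N$ be the set of words with letter frequencies $\mu_x$. For each $i$, list $N$ assignments to $V_i$ with frequencies $\lambda_i$. The values of $x\in V_i$ along this list form a word $t_{i,x}\in T_x$. Introduce variables $X_{x,t}$ for $t\in T_x$, and put
$$G=\frac1{N!}\sum_{\pi\in S_N}\sum_iw_i\,f_i\big((X_{x,\,t_{i,x}\circ\pi})_{x\in V_i}\big)\in\mathcal C.$$
At the assignment $X_{x,t}=t(1)$, the function $G$ takes the LP value.

The action of $S_N$ on words preserves $G$ and is transitive on each $T_x$. By Lemma 3, $G$ has a minimizer in which $X_{x,t}$ does not depend on $t$. This gives an assignment for the original instance of cost at most the LP value, so the relaxation is exact. Since $\mathcal C$ is closed under fixing variables, an optimal assignment can be found one variable at a time. ∎

### 3.2. A classification theorem

We can now state our main result.

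**Theorem 3.** *Let $D$ be a finite set with $|D|\geq 2$.*

1. *Let $\Gamma$ be a finite-valued core language on $D$. If $\Gamma\subseteq\mathcal C(P,R)$ for some frame $(P,R)$, then $\Gamma$ is tractable. Otherwise $\Gamma_c$ satisfies* (MC) *and $\Gamma$ is NP-hard.*
2. *For frames $(P,R)$ and $(P',R')$, we have $\mathcal C(P,R)\subseteq\mathcal C(P',R')$ if and only if $R'=R$ and $P'\in\{P,P^{\mathrm{op}}\}$.*
3. *For every frame, $\mathcal C(P,R)$ is a core, and adding any function outside it gives an NP-hard language.*

*Consequently, if* PTIME ≠ NP, *then $(P,R)\mapsto\mathcal C(P,R)$ is a bijection from the frames on $D$, taken up to reversal of the order, onto the maximal tractable finite-valued core languages on $D$.*

Tractability is Proposition 2, and hardness is proved in section 3.3. Here we prove irredundancy, in a form that extends [6, Proposition 3].

**Proposition 3.** *For every frame $(P,R)$, there is a pointed language $\Lambda\subseteq\mathcal C(P,R)$ of unary and binary functions with the following property. If $(P',R')$ is a frame and $\Lambda\subseteq\mathcal C(P',R')$, then $R'=R$ and $P'\in\{P,P^{\mathrm{op}}\}$. If the vectors in $R$ are rational, then $\Lambda$ can be chosen finite.*

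*Proof.* Let $W=W(R)$. Include in $\Lambda$ a set of rational members of $\overline W$ whose nonnegative combinations are dense in $\overline W$. A finite set suffices when $R$ is rational. Also include rational functions $u_a\in W$ with argmin $\{a\}$, which exist because $W$ is admissible and open.

Let $\iota_c$ be the indicator function of $\{x:x\ge c\}$, and fix a rational $\varphi\in W$. For all $c,c'\in D$, include
$$g_{c,c'}(x,y)=M\varphi(x)+M\varphi(y)-\iota_c(x)\iota_{c'}(y),$$
where the integer $M$ is so large that all unary sections lie in $W$. We have
$$\Delta_{g_{c,c'}}((a,b),(a',b'))=(\iota_c(b)-\iota_c(a))\,(\iota_{c'}(b')-\iota_{c'}(a')),\tag{3}$$
so $\Lambda\subseteq\mathcal C(P,R)$.

Suppose that $\Lambda\subseteq\mathcal C(P',R')$, and let $W'=W(R')$. Then $\overline W\subseteq\overline{W'}$. Taking interiors gives $W\subseteq W'$.

We first compare the orders. By (F2) and Lemma 1, each covering pair of $P$ is the argmin of a member of $W$, so it is comparable in $P'$. For covering pairs $a<b$ and $a'<b'$ of $P$, the quantity (3) equals $1$ when $c=b$ and $c'=b'$. Hence $P'$ cannot keep the direction of one pair and reverse the other. After reversing $P'$ if necessary, $P'$ extends $P$.

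The order $P$ has a covering pair $a'<b'$, since an antichain has no exchanges and so violates (F1). Suppose that $a<b$ in $P'$ but not in $P$. Then (3) equals $-1$ for $c=a$ and $c'=b'$, contradicting decreasing differences on $P'$. Thus $P'=P$.

Now let $\rho\in R$. By (F3) and Lemma 1, some $u\in W(R\setminus\{\rho\})$ has $\operatorname{argmin}u=\operatorname{supp}\rho$. In particular, $\rho\cdot u=0$. Suppose that some $w\in W'$ has $\rho\cdot w<0$. Then $u-\varepsilon w\in W$ for small $\varepsilon>0$, and so $u=(u-\varepsilon w)+\varepsilon w\in W'$. This is impossible because $\operatorname{supp}\rho$ is not a chain. So $\rho$ is nonnegative on $W'$, and in fact positive because $W'$ is open. Therefore $W'=W$.

The same point $u$ shows that $\rho$ defines a facet of $\overline W$. This also applies to the members of $R'$. Both sets therefore consist of all inner facet normals of $\overline W$, scaled so that their positive entries sum to $1$. Hence $R=R'$. ∎

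### 3.3. Proof of Theorem 3

Let $\Gamma$ be a pointed language. In this subsection, "section" means a section of a member of $\Gamma$. Let $U\subseteq\mathbb R^D$ be the convex cone generated by the unary sections and all constant functions.

An *edge* of $\Gamma$ is a two-element set that is the argmin of a member of $U$. An *arc* is an edge with a chosen direction. Prescribing an argmin imposes rational linear equations and strict inequalities on the coefficients of a combination, so these coefficients can be taken rational. Every edge is therefore the argmin of a member of $\langle\Gamma_c\rangle$.

An orientation $O$ of the edges is *consistent* if $\Delta_g(e,e')\ge0$ for all binary sections $g$ and all arcs $e,e'\in O$, possibly equal.

**Theorem 4.** *For a pointed finite-valued language $\Gamma$, the following are equivalent:*

- (a) *the edges of $\Gamma$ have a consistent orientation;*
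- (b) *$\Gamma\subseteq\mathcal C(P,R)$ for some frame $(P,R)$;*
- (c) *$\Gamma_c$ does not satisfy* (MC).

*In particular, if* PTIME ≠ NP, *then $\Gamma$ is tractable if and only if the language of its unary and binary sections is tractable.*

Graphs on pairs of domain elements, and the composition argument in the next lemma, go back to [7, 10, 14, 15]; see also [6, Lemma 7]. What is new in Theorem 4 is that the graph built from sections alone decides tractability, without passing to $\langle\Gamma_c\rangle$.

**Lemma 4.** *If there is no consistent orientation, then $\Gamma_c$ satisfies* (MC).

*Proof.* Join arcs $e$ and $e'$ if $\Delta_g(e,e')>0$ for some binary section $g$. This defines an undirected graph, and $e\mapsto\bar e$ is an automorphism of it.

Suppose that no component contains an arc together with its reverse. Choose one component from each pair of mutually reverse components. The resulting orientation is consistent, because $\Delta_g(e,e')<0$ would join $e$ to $\overline{e'}$. So, under our hypothesis, some arc is joined to its reverse by a path.

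We show how to compose along this path. Let $e=(a,b)$, $e'=(a',b')$, and $e''=(a'',b'')$ be arcs, and suppose that binary functions $g,g'\in\langle\Gamma_c\rangle$ satisfy
$$\eta=\min\{\Delta_g(e,e'),\Delta_{g'}(e',e'')\}>0.$$
Put $A(x)=g(x,b')-g(x,a')$ and $B(z)=g'(b',z)-g'(a',z)$. Then $A(a)-A(b)\ge\eta$ and $B(a'')-B(b'')\ge\eta$.

Take a nonnegative multiple $v$ of $u_{a'}$ or $u_{b'}$ with $v(b')-v(a')=-A(b)-B(b'')-\eta$. Add to $v$ a large multiple of a member of $\langle\Gamma_c\rangle$ with argmin $\{a',b'\}$. Then
$$\begin{aligned}h(x,z)&:=\min_y\,[g(x,y)+v(y)+g'(y,z)]\\&=g(x,a')+v(a')+g'(a',z)+\min\{0,\ A(x)-A(b)+B(z)-B(b'')-\eta\}.\end{aligned}$$
On $\{a,b\}\times\{a'',b''\}$, the last term is $-\eta$ at $(b,b'')$ and zero elsewhere. So $\Delta_h(e,e'')=\eta>0$.

By induction along the path, there are an edge $\{a,b\}$ and $h\in\langle\Gamma_c\rangle$ with
$$h(a,a)+h(b,b)>h(a,b)+h(b,a).$$
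Take a nonnegative multiple $v$ of $u_a$ or $u_b$ with $v(b)-v(a)=h(a,a)-h(b,b)$. Then $h(x,y)+h(y,x)+v(x)+v(y)$ is the binary function required by (MC). ∎

**Lemma 5.** *Suppose that a consistent orientation exists. Then there are a partial order $P$ and a cone $W_0$ admissible for $P$ such that $U\subseteq\overline{W_0}$, every covering pair of $P$ is an edge, and all members of $\Gamma$ have decreasing differences on $P$.*

*Proof.* Let $L$ be the linear span of $U$, and let $U^\circ$ be the interior of $U$ relative to $L$.

*The order.* Let $O$ be consistent. Call $e\in O$ *active* if $\Delta_g(e,e')>0$ for some binary section $g$ and some $e'=(a',b')\in O$. For each active $e$, choose such $g$ and $e'$ and put $\psi_e=g(\cdot,a')-g(\cdot,b')\in L$. For every $(a,b)\in O$,
$$\psi_e(b)-\psi_e(a)=\Delta_g((a,b),e')\ge0,$$
and the inequality is strict when $(a,b)=e$. Thus $\sum_e\psi_e$ strictly increases along all active arcs.

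The functions $u_a$ show that $L$ separates the points of $D$. A small perturbation of $\sum_e\psi_e$ therefore gives an injective $\psi\in L$ that still increases along all active arcs. Redirect the inactive arcs so that $\psi$ increases along them too. The orientation remains consistent, since $\Delta_g(e,e')=0$ whenever one of the two arcs is inactive.

The orientation is now acyclic. Let $P$ be the order that it generates. Its covering pairs are edges, and consistency gives decreasing differences on $P$.

*A polytope.* Choose a basis $v_1,\dots,v_k$ of $L$ and identify $a\in D$ with the point $(v_1(a),\dots,v_k(a))$. Let $Q$ be the convex hull of these points. The members of $L$ become linear functions on $Q$, and the functions $u_a$ show that the points are distinct vertices.

If $u\in U^\circ$, then every edge of $Q$ with both ends in $\operatorname{argmin}u$ is an edge of $\Gamma$. Indeed, take $w\in L$ minimized exactly at these two ends. For small $\varepsilon>0$, the function $u+\varepsilon w$ lies in $U$ and has the same argmin as $w$.

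*The cone.* For each incomparable pair $p=\{a,b\}$, we construct a zero-sum vector $\rho_p$ that is nonpositive outside $p$ and satisfies $\rho_p\cdot u\ge0$ for all $u\in U$.

First suppose that $B_p\cap U^\circ=\emptyset$. A polyhedron disjoint from the relative interior of a convex set can be separated from that set by a hyperplane not containing the set [13, Theorem 20.2]. Since $B_p$ and $U$ are cones containing $0$, we obtain $\rho_p$ that is nonpositive on $B_p$, nonnegative on $U$, and positive on $U^\circ$. By (1), it has the required form.

Now suppose that $B_p\cap U^\circ\ne\emptyset$. Let $F$ be the smallest face of $Q$ containing $a$ and $b$. By the observation above, all edges of $F$ are edges of $\Gamma$. Let $c$ be the vertex of $F$ with the least value of $\psi$. Every other vertex of $F$ has a neighbor in $F$ with smaller $\psi$, so $c$ lies below every vertex of $F$ in $P$. In particular, $c\notin p$.

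The midpoint of $a$ and $b$ lies in the relative interior of $F$. It is therefore the barycenter of a distribution $\nu$ whose support is the whole vertex set of $F$. Put $\rho_p=(\delta_a+\delta_b)/2-\nu$. This vector is orthogonal to $L$ and has the required form. The element of its support with the least value of $\psi$ is $c$, and $\rho_p(c)<0$. Hence $\rho_p\cdot\chi>0$ for $\chi=-\exp(-M\psi)$ and all large $M$.

Choose $M$ large enough for all pairs of the second kind, and choose $u_0\in U^\circ$. For small $\varepsilon>0$, the function $\varphi=u_0+\varepsilon\chi$ satisfies $\rho_p\cdot\varphi>0$ for pairs of both kinds.

Let $W_0=W(\{\rho_p\}_p)$. It contains $u+t\varphi$ for all $u\in U$ and $t>0$. So $U\subseteq\overline{W_0}$, and taking $u=u_a$ with $t$ small shows that every singleton is an argmin in $W_0$. By (1), no argmin of a member of $W_0$ contains an incomparable pair. Thus $W_0$ is admissible. ∎

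The vectors $\rho_p$ need not be exchanges, so Proposition 1 does not yet apply. The next lemma shows that enlarging the cone as far as possible forces its inequalities to be exchanges.

**Lemma 6.** *Let $W$ be maximal under inclusion among the cones admissible for $P$. Then $W=W(R)$ for a finite set $R$ of exchanges that satisfies* (F1) *and* (F3) *and blocks no singleton.*

*Proof.* For each incomparable pair $p=\{a,b\}$, the open convex cone $W$ is disjoint from $B_p$. Separation and (1) give a zero-sum vector $\rho_p$ that is nonpositive outside $p$ and satisfies $\rho_p\cdot u>0$ for all $u\in W$.

Some member of $W$ has argmin $\{a\}$, so (1) forces $\rho_p(b)>0$. Likewise $\rho_p(a)>0$. Scale $\rho_p$ so that these two entries sum to $1$.

Let $R^*$ be the set of all $\rho_p$. The cone $W(R^*)$ contains $W$ and is admissible by (1), so it equals $W$. For $\rho\in R^*$, put $W_\rho=W(R^*\setminus\{\rho\})$, and let
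$$R=\{\rho\in R^*:W_\rho\ne W\}.$$
The members of $R^*$ have distinct positive supports, so no two define the same halfspace. Since $W$ is nonempty and open, $R$ is the set of facet normals of $\overline W$, and $W(R)=W$. By Lemma 1, $R$ satisfies (F1) and blocks no singleton.

Fix $\rho=\rho_p\in R$, with $p=\{a,b\}$, and let $S=\operatorname{supp}\rho$. We claim that $R^*\setminus\{\rho\}$ does not block $S$. Suppose that a combination $\sigma$ witnesses blocking. Then $\sigma\cdot u>0$ for all $u\in W_\rho$. Since $\rho$ is strictly negative on $S\setminus p$, the vector $\rho+\varepsilon\sigma$ is nonpositive outside $p$ for small $\varepsilon>0$. Hence the cone
$$W'=\{u\in W_\rho:(\rho+\varepsilon\sigma)\cdot u>0\}$$
contains $W$ and is admissible by (1). The convex set $W_\rho$ properly contains $W$, so it has a point $u$ with $\rho\cdot u=0$. This point lies in $W'\setminus W$, contradicting maximality. This proves the claim, and (F3) follows.

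By the claim and Lemma 1, some $u\in W_\rho$ has argmin $S$, and then $\rho\cdot u=0$. For small $\varepsilon>0$, both $u+\varepsilon\delta_a$ and $u+\varepsilon\delta_b$ lie in $W$. Their argmins $S\setminus\{a\}$ and $S\setminus\{b\}$ are therefore chains. So $S\setminus p$ is a chain of elements comparable to both $a$ and $b$, and $\rho$ is an exchange. ∎

*Proof of Theorem 4.* Lemma 4 gives (c) ⇒ (a).

Assume (a), and take $P$ and $W_0$ from Lemma 5. The union of a nested family of admissible cones is admissible. By Zorn's lemma, $W_0$ lies in a maximal admissible cone $W$. Write $W=W(R)$ as in Lemma 6. Since $U\subseteq\overline W$, we have $\Gamma\subseteq\mathcal C(P,R)$.

It remains to check (F2) for a covering pair $\{a,b\}$. This pair is the argmin of some $u\in U$. Take any member of $W$ and add a nonnegative multiple of $u_a$ or $u_b$ to obtain $\varphi\in W$ with $\varphi(a)=\varphi(b)$. For small $\varepsilon>0$, the function $u+\varepsilon\varphi\in W$ has argmin $\{a,b\}$. By Lemma 1, the pair is not blocked. This proves (b).

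Assume (b). By Proposition 1, $\langle\Gamma_c\rangle\subseteq\mathcal C(P,R)$. If $u$ and $h$ witnessed (MC), then for large $M$ the symmetric function $h(x,y)+h(y,x)+Mu(x)+Mu(y)$ would have only the minimizers $(a,b)$ and $(b,a)$. This contradicts Lemma 3 and proves (c).

By Proposition 2 and Theorem 1, the three conditions are equivalent to tractability. The last assertion follows because the language of unary and binary sections is pointed and has the same sections as $\Gamma$. ∎

*Proof of Theorem 3.* The tractability statement is Proposition 2. Suppose that a core $\Gamma$ lies in the class of no frame. Add to it the functions $u_a\in\langle\Gamma_c\rangle$ supplied by Theorem 1. This leaves $\langle\Gamma_c\rangle$ unchanged, so Theorem 4 shows that $\Gamma_c$ satisfies (MC). By Theorem 1, $\Gamma$ is NP-hard. This proves part 1.

Part 2 follows from Proposition 3, which also shows that $\mathcal C(P,R)$ is pointed and hence a core. If $f\notin\mathcal C(P,R)$, then by part 2 the core $\mathcal C(P,R)\cup\{f\}$ lies in the class of no frame. It is NP-hard by part 1, which proves part 3.

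Finally, a maximal tractable core lies in some $\mathcal C(P,R)$ by part 1, and so equals it. ∎

### 3.4. Four-element domains

The order of a frame is connected. To see this, suppose that $a$ and $b$ lie in different components, and take a combination blocking $\{a,b\}$. Each exchange is supported in one component. Keeping only the terms from one component that occurs in the combination blocks a singleton, contrary to (F2).

On three elements, the only frames up to renaming and reversal are therefore those of Example 2. Thus Theorem 3 specializes to the main theorem of [6]. The next case is as follows.

**Theorem 5.** *Assume* PTIME ≠ NP *and let $|D|=4$. Up to renaming the elements as $a,b,c,d$, the maximal tractable finite-valued core languages on $D$ are exactly those in the table below. Each consists of the functions with decreasing differences on the stated order whose unary sections $u$ satisfy the stated inequalities. The parameters range independently over $\alpha,\beta,\gamma\in(0,1)$ and $\theta\in[0,1]$.*

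| Family | Order | Inequalities |
|---|---|---|
| Chain | $a<b<c<d$ | none |
| Square | $c<a<d$, $c<b<d$ | $\alpha u(a)+(1-\alpha)u(b)\ge\theta u(c)+(1-\theta)u(d)$ |
| Fork | $c<d<a$, $d<b$ | $\alpha u(a)+(1-\alpha)u(b)\ge\theta u(c)+(1-\theta)u(d)$ |
| Hook | $d<a<b$, $d<c$ | $\alpha u(a)+(1-\alpha)u(c)\ge u(d)$; $\beta u(b)+(1-\beta)u(c)\ge u(d)$ |
| Star | $d<a$, $d<b$, $d<c$ | $\alpha u(a)+(1-\alpha)u(b)\ge u(d)$; $\beta u(b)+(1-\beta)u(c)\ge u(d)$; $\gamma u(c)+(1-\gamma)u(a)\ge u(d)$ |
| Zigzag | $a<b$, $c<b$, $c<d$ | $\alpha u(a)+(1-\alpha)u(c)\ge u(b)$; $\beta u(b)+(1-\beta)u(d)\ge u(c)$ |

*Proof.* By Theorem 3, it suffices to list the frames up to renaming and reversal.

Suppose that $P$ has a least or a greatest element. After reversal it has a least one. The five orders on the remaining three elements give the first five rows. In each of them, no element of an incomparable pair is a common bound of an incomparable pair. By Example 1, the frames are exactly the choices of one exchange at each incomparable pair. These are the choices in the table.

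Otherwise $P$ has at least two minimal and at least two maximal elements. Since $P$ is connected, no element is both. So $P$ is either the zigzag or the order in which both $a,b$ lie below both $c,d$.

In the zigzag, the pair $\{a,d\}$ has no common bound. The possible exchanges are
$$\rho=\alpha\delta_a+(1-\alpha)\delta_c-\delta_b,\qquad\sigma=\beta\delta_b+(1-\beta)\delta_d-\delta_c.$$
A single exchange blocks only the supersets of its own pair, so (F1) and (F3) require exactly one of each kind. The sum $\rho+\sigma$ blocks $\{a,d\}$, and every combination using both is positive at $a$ and $d$. The blocked sets are thus exactly those containing an incomparable pair, which gives (F1) and (F2). Neither support contains the pair of the other exchange, which gives (F3).

In the remaining order, (F1) and (F3) similarly require one exchange at $\{a,b\}$ and one at $\{c,d\}$. Each $\nu$ is supported on a chain, and hence on a single element. Up to renaming, the exchanges are
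$$\alpha\delta_a+(1-\alpha)\delta_b-\delta_c\qquad\text{and}\qquad\beta\delta_c+(1-\beta)\delta_d-\delta_a.$$
Their sum blocks the covering pair $\{b,d\}$. So this order carries no frame. ∎

Some members of these families are familiar. The star with $\alpha=\beta=\gamma=1/2$ is 3-submodularity [17]. The four-element 1-defect chains of [7] fall under the square and the fork with $\alpha=\theta=1/2$. Classes on oriented trees were studied in [5, 8]. Theorem 5 shows that every parameter value gives a maximal language, and that there are no further maximal tractable cores.

## 4. Conclusion and discussion

We have classified the maximal tractable finite-valued cores on every finite domain. Each is defined by inequalities on unary and binary sections, and its frame is unique up to reversal.

On four elements, once the order carries a frame, the weights of the exchanges can be chosen freely. This fails on five elements. Take the order $0<a,b<c,d$ with exchanges
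$$\alpha\delta_a+(1-\alpha)\delta_b-\gamma\delta_c-(1-\gamma)\delta_0,\qquad\beta\delta_c+(1-\beta)\delta_d-\theta\delta_a-(1-\theta)\delta_0.$$
The only possible violation of Definition 3 is that $\{b,d\}$ is blocked, and this happens exactly when $\alpha\beta\le\gamma\theta$.

We leave two questions open. Is there a purely order-theoretic description of the orders that carry a frame? And does every finite tractable core lie in the class of a frame with rational weights?
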